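# Sharp proximity bounds for optimal solutions of random integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**
Celaya and Henk showed that in a random integer program $\max c^\top x: Ax=b,\ x\in\mathbb Z^n_{\ge0}$ with $m$ equations, a vertex of the relaxation typically lies within distance of order $\Delta^{1/d}$ of a feasible integer point. Here $d=n-m$ and $\Delta=\sqrt{\det(AA^\top)}$. For fixed $m\ge1$ and $d\ge2$, we determine how far this extends to *optimal* integer points, in the worst case over $b$. With unrestricted costs the distance has order $\Delta$, as in the deterministic bound, and equals the length of the longest circuit up to an additive error that is bounded in probability. With generic integer costs of size at most $C$, its worst-case order is $\min\{\Delta,\Delta^{1/d}C^{(m+1)(1-1/d)}\}$. We also find the order for each fixed cost vector with bounded relaxation and, up to logarithms, for all such cost vectors at once.

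**Mathematics Subject Classification** 11H06 · 52C07 · 90C10

## 1 Introduction

Consider the integer program

$$\max\ c^\top x\ :\ Ax=b,\quad x\in\mathbb Z^n_{\ge0},\tag{1}$$

where $A\in\mathbb Z^{m\times n}$ has coprime maximal minors. Put $d:=n-m$ and $\Delta=\Delta(A):=\sqrt{\det(AA^\top)}$. The classical proximity problem asks how far an optimal vertex of the linear relaxation can be from the nearest optimal solution of (1).

Celaya and Henk [4] chose $A$ uniformly at random, up to unimodular row operations, subject to $\Delta\le T$. For large $T$ they proved

$$\mathbf P\big(\operatorname{dist}^*(A)>t\Delta^{1/d}\big)\ll t^{-2/3},\tag{2}$$

whereas the deterministic bounds are linear in $\Delta$. Their quantity $\operatorname{dist}^*(A)$ differs from classical proximity in two ways. The vector $b$ must lie well inside the cone of the basic columns, and the integer point need only be feasible.

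We show that the order $\Delta^{1/d}$ survives the removal of the first restriction, but not of the second. Once optimality is required, the worst-case proximity of a typical matrix has order $\Delta$, and its ratio to $\Delta$ has an explicit limit law.

We then determine how the loss depends on the cost vector. Suppose that $c$ ranges over integer vectors with entries at most $C$ in absolute value, and that $c$ is generic, so that the relaxation has no ties. The worst-case proximity of a typical matrix is then

$$\min\big\{\Delta,\ \Delta^{1/d}\,C^{(m+1)(1-1/d)}\big\},\tag{3}$$

up to factors that are bounded in probability. Thus the order in (2) persists only for bounded $C$. The deterministic order is reached at $C=\Delta^{1/(m+1)}$. Such costs are small compared with $A$, which has an entry of size $\gg\Delta^{1/m}$ by Hadamard's inequality.

### 1.1 Related work

Proximity bounds in terms of subdeterminants go back to Cook et al. [6]; see [5,11] for recent improvements. Their argument also bounds proximity by a dimension factor times the size of the largest circuit [7, Lemma 9.1]. Theorem 1 shows that this factor is asymptotically 1 for a typical matrix.

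Aliev, Averkov, Jones and Oertel [2] recently proved the Euclidean bound $\Delta-1$ for optimal solutions. They showed that it is asymptotically tight, using a special family of matrices with repeated columns. The lower bound in Theorem 1 uses the same device of confining the optimum to an edge. Corollary 1 shows that their bound is tight within a factor $1-\varepsilon$ for a positive proportion of all matrices.

On the probabilistic side, Aliev, Henk and Oertel [3] bounded the distance to feasible points and the integrality gap for random knapsacks. Oertel, Paat and Weismantel [14] treated optimal solutions with $A$ fixed and $b$ random. We know of no earlier result giving the dependence (3) on the size of the costs.

An analogue of (2) for all right hand sides was left open in [4]. The case $c=0$ of Theorem 3 gives one, although with a smaller tail exponent, which we do not optimize.

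### 1.2 Outline of proof

We work in Gomory's group $\mathbb Z^m/A_\sigma\mathbb Z^m$ of a basis $\sigma$ [8]. The reduced costs determine a box, and we ask how much it must be dilated to cover a large subgroup. Covering radii have been used in this way for the group problem [1] and for random circulant graphs [12].

Our boxes may have sides of any length between $0$ and $\Delta$, so equidistribution of lattice shapes does not suffice. Instead, Sect. 3 compares the nonbasic columns with independent uniform elements of the group. Sect. 4 then bounds the covering radii by averaging over characters, as in the theory of good lattice points [13, Chapter 5].

Sect. 5 is deterministic. It bounds proximity from both sides in terms of these radii. The main point is the upper bound near the boundary of the cone, where the group relaxation is not exact. There we move a short way from the vertex towards an optimal solution, and round in the group of a different basis. Sect. 6 combines these estimates. The bad cost vectors in (3) come from Dirichlet's pigeonhole principle.

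## 2 Main results and notation

### 2.1 Notation

We fix $m\ge1$, $d\ge2$ and $n=m+d$. Unless stated otherwise, constants implied by $\ll$ and $\mathcal O(\cdot)$ depend only on $m$ and $n$. Subscripts select columns of a matrix or coordinates of a vector. A set $\sigma\subseteq[n]$ is a *basis* if $A_\sigma$ is square and invertible, and $\tau$ always denotes $[n]\setminus\sigma$.

A *circuit* is a primitive nonzero vector of $\ker A\cap\mathbb Z^n$ with minimal support. Let $\kappa(A)$ be the largest Euclidean norm of a circuit. We call $c$ *generic* if $c^\top g\ne0$ for every circuit $g$. The relaxation then has at most one optimal solution, whatever $b$ is.

### 2.2 Definition of prox(A)

The *reduced costs* of $c\in\mathbb R^n$ at a basis $\sigma$ are

$$r_j:=c_\sigma^\top A_\sigma^{-1}A_j-c_j,\qquad j\in\tau .$$

Let $x^*$ be given by $x^*_\sigma=A_\sigma^{-1}b$ and $x^*_\tau=0$. Every solution of $Ax=b$ satisfies $c^\top x=c^\top x^*-r^\top x_\tau$. The basis is *dual feasible* if $r\ge0$. Every optimal vertex of the relaxation comes from a dual feasible basis. For such a basis we define

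$$\operatorname{prox}(A,c,\sigma):=\sup_b\ \min\{\|x^*-z\|_2: z\text{ is optimal for (1)}\},$$

where $b$ ranges over the vectors for which (1) is feasible and $x^*\ge0$.

Let $\operatorname{prox}(A,c)$ be the maximum over dual feasible bases, and put

$$\operatorname{prox}(A):=\sup_{c\in\mathbb Z^n}\operatorname{prox}(A,c),\qquad \operatorname{prox}_C(A):=\max_{\substack{c\in\mathbb Z^n\text{ generic}\\ \|c\|_\infty\le C}}\operatorname{prox}(A,c).$$

Empty maxima are $0$. The quantity $\operatorname{dist}(A)$ of [4] is $\operatorname{prox}(A,0)$.

### 2.3 The shape of a cost vector

A *shape* is a vector $w\in[0,1]^d$ whose largest entry is 1. The shape of $c$ at a dual feasible basis is given by $w_j:=r_{\min}/r_j$, where $r_{\min}$ is the least reduced cost and $0/0:=1$.

For $D\ge1$, let $\Phi(w,D)$ be the unique solution $\Phi\ge1$ of

$$\prod_{j}\max\{1,\Phi w_j\}=D.$$

We abbreviate $\Phi(w):=\Phi(w,\Delta)$. A box with sides $\Phi(w)w_j$ and a corner at the origin contains about $\Delta$ integer points. If $w_1\ge\dots\ge w_d$, then

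$$\Phi(w)=\min_{1\le k\le d}\Big(\frac{\Delta}{w_1\cdots w_k}\Big)^{1/k}.\tag{4}$$

### 2.4 Main results

As in [4], we choose $A$ uniformly from the finitely many left $\mathrm{GL}_m(\mathbb Z)$-orbits of integer $m\times n$ matrices with coprime maximal minors and $\Delta\le T$. For nonnegative random variables we write $X\lesssim Y$ if, for some $\alpha=\alpha(m,n)>0$,

$$\limsup_{T\to\infty}\mathbf P(X>tY)\ll t^{-\alpha}\qquad\text{for all }t>1.$$

We write $X\approx Y$ if $X\lesssim Y$ and $Y\lesssim X$.

**Theorem 1** *We have $|\operatorname{prox}(A)-\kappa(A)|\lesssim1$ and $\operatorname{prox}(A)\approx\Delta$.*

To describe the limit law, let $X$ be a standard Gaussian $m\times n$ matrix. For each prime $p$, let $X^{(p)}$ be a Haar-random $m\times n$ matrix over the $p$-adic integers, conditioned to have rank $m$ modulo $p$. Take all these matrices independent. For $S\subseteq[n]$ of size $m+1$, put $E_S:=\prod_p p^{v_p(S)}$, where $v_p(S)$ is the least valuation of a maximal minor of $X^{(p)}_S$.

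**Corollary 1** *As $T\to\infty$, the ratio $\operatorname{prox}(A)/\Delta(A)$ converges in distribution to*

$$\max_{|S|=m+1}\frac{\Delta(X_S)}{E_S\,\Delta(X)}.$$

*The limit is almost surely positive. For every $\varepsilon>0$, it exceeds $1-\varepsilon$ with positive probability.*

**Theorem 2** *For any $C=C(T)\ge1$, with constants independent of $C$,*

$$\operatorname{prox}_C(A)\approx\min\big\{\Delta,\ \Delta^{1/d}C^{(m+1)(1-1/d)}\big\}.$$

In these statements $c$ may depend on $A$. If $c$ is chosen in advance, exactly $d$ exponents occur.

**Theorem 3** *Fix $c\in\mathbb R^n$ with $s$ nonzero entries. Put $k:=d-s$ if $c\le0$ and $s<d$, and $k:=d$ otherwise. On the event that $c$ has a dual feasible basis,*

$$\operatorname{prox}(A,c)\approx\Delta^{1/k},$$

*with constants that may also depend on $c$.*

At the price of logarithms, one formula covers all cost vectors simultaneously.

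**Theorem 4** *Let the suprema below range over all $c\in\mathbb R^n$ and all dual feasible bases $\sigma$, and let $w$ be the corresponding shape. Then*

$$\sup\frac{\operatorname{prox}(A,c,\sigma)}{\Phi(w)}\lesssim\log T,\qquad \sup\frac{\Phi(w)}{\operatorname{prox}(A,c,\sigma)}\lesssim(\log T)^{d-1}.$$

We do not claim that these powers of the logarithm are optimal.

## 3 Counting lattices and a theorem of Schmidt

Our orbits correspond to the primitive rank $d$ sublattices of $\mathbb Z^n$ with determinant at most $T$. Let $\nu$ be the rotation-invariant probability measure on the Grassmannian $\mathrm{Gr}(d,n)$. It is the law of $\ker X$ [4, Proposition 4]. We use the following known results. Part (b) is needed only for Corollary 1.

**Theorem 5**

(a) (Schmidt [16,17]; see also [9]) *The number of orbits is asymptotic to a positive constant times $T^n$, and the law of $\ker A$ converges weakly to $\nu$.*

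(b) (Peyre [15, Sect. 6]) *For each fixed $q$, the joint law of $\ker A$ and the row module of $A$ modulo $q$ converges weakly to the product of $\nu$ and the uniform law on free rank $m$ direct summands of $(\mathbb Z/q\mathbb Z)^n$.*

From now on $K\ge2$ is a parameter, and $T$ is sufficiently large in terms of $K$. An event is *negligible* if the upper limit of its probability is $\mathcal O(K^{-\alpha})$ for some $\alpha(m,n)>0$. To prove $X\lesssim Y$, it suffices to prove $X\le K^{\mathcal O(1)}Y$ outside a negligible event.

For $S\subseteq[n]$ of size $m+1$, let $e_S$ be the greatest common divisor of the maximal minors of $A_S$.

**Definition 1** The matrix $A$ is *$K$-balanced* if all its maximal minors have absolute value at least $\Delta/K$. It is *controlled* if, in addition, $\Delta\ge T/K$ and $e_S\le K$ for every $S$.

Let $A$ be $K$-balanced. By Cramer's rule, the entries of every $A_\sigma^{-1}A_\tau$ are at most $K$ in absolute value. With $M:=dK$, this gives

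$$\|v\|_\infty\le M\|v_\rho\|_\infty\qquad\text{for all }v\in\ker A\text{ and all }\rho\subseteq[n]\text{ with }|\rho|=d.\tag{5}$$

Each $S$ of size $m+1$ supports one pair of circuits $\pm g^S$, and there are no other circuits. For $j\in S$ we have $|g^S_j|=|\det A_{S\setminus\{j\}}|/e_S$. Hence

$$\|g^S\|_2=\Delta(A_S)/e_S\le \Delta/e_S,\qquad \|g^S\|_2\le K|g^S_j|.\tag{6}$$

For a basis $\sigma$, put $G_\sigma:=\mathbb Z^m/A_\sigma\mathbb Z^m$, and let $h_j$ be the class of $A_j$. For $j\in\tau$ and $S=\sigma\cup\{j\}$, the subgroup generated by $h_j$ has index $e_S$ and order $|g^S_j|$. Moreover,

$$r_j=-c^\top g^S/g^S_j,\qquad |r_j|\le(mK+1)\|c\|_\infty.\tag{7}$$

Let $f(k)$ be the number of $m\times m$ Hermite normal forms of determinant $k$. Summing over their diagonals gives

$$\sum_{k\le x}f(k)=\sum_{k_1\cdots k_m\le x}k_2k_3^2\cdots k_m^{m-1}\ll x^m.\tag{8}$$

**Lemma 1**

(a) *Fix $\sigma$. Consider an isomorphism-invariant property of $d$-tuples in finite abelian groups. Suppose that in each group of order at most $T$ it holds for at most a fraction $\eta$ of the tuples. Then the probability that $A$ is $K$-balanced and $(h_j)_{j\in\tau}$ has the property is $\ll K^{md}\eta$.*

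(b) *Fix $S$, $g$ and $k$. The probability that $A$ is $K$-balanced, $g^S=\pm g$ and $e_S=k$ is $\ll f(k)K^{md}T^{-m-1}$.*

**Proof** Every column of a $K$-balanced matrix lies in $A_\sigma[-K,K]^m$. This set contains at most $(2K+1)^m$ points from each class of $G_\sigma$.

For (a), put $A_\sigma$ in Hermite normal form. By (8) there are $\mathcal O(T^m)$ choices. Each has at most $(2K+1)^{md}\eta T^d$ completions with the property.

For (b), fix a matrix $A'$ whose rows are a basis of $g^\perp\cap\mathbb Z^S$. Then $A_S=DA'$ for an integer matrix $D$ with $|\det D|=k$, and we may put $D$ in Hermite normal form. Each of the other $d-1$ columns has at most $(2K+1)^mT$ choices.

In both cases we divide by the number of orbits, which is $\gg T^n$. □

**Lemma 2** *The event that $A$ is not controlled is negligible.*

**Proof** By [4, Proposition 6], a given entry of $A_\sigma^{-1}A_\tau$ exceeds $s>1$ in absolute value on a set of $\nu$-measure $\mathcal O(1/s)$. If no entry does, then $\Delta\ll s^m|\det A_\sigma|$. Put $K_0:=K^{1/(2md)}$. By Theorem 5(a), $A$ fails to be $K_0$-balanced with limiting probability $\mathcal O(K_0^{-1/m})$, and $\Delta<T/K$ has limiting probability $K^{-n}$.

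If $e_S=k$, then (6) leaves $\mathcal O((T/k)^{m+1})$ choices for $g^S$. By Lemma 1(b) and (8), the probability that $A$ is $K_0$-balanced and $e_S>K$ is

$$\ll K_0^{md}\sum_{k>K}f(k)k^{-m-1}\ll K^{-1/2}.\qquad\square$$

The next lemma will bound the reduced costs away from zero.

**Lemma 3** *There is $\eta=K^{-\mathcal O(1)}$ for which each of the following holds outside a negligible event.*

(a) *Given $1\le C\le T^{1/(m+1)}$, we have $|c^\top g^S|>\eta TC^{-m}$ for all $S$ and all $c\in\mathbb Z^n$ with $c_S\ne0$ and $\|c\|_\infty\le C$.*

(b) *Given a fixed $c\in\mathbb R^n$, we have $|c^\top g^S|>\eta T$ for all $S$ with $c_S\neq0$. Here constants may depend on $c$.*

**Proof** By Lemma 1(b) and (8), the probability that $A$ is controlled and $g^S$ takes a given value is at most $K^{\mathcal O(1)}T^{-m-1}$. It therefore suffices to show that $\mathcal O((\eta+o(1))T^{m+1})$ integer vectors $g\in[-T,T]^S$ violate the inequality, and then to take $\eta$ to be a sufficiently high power of $1/K$. For (b) this count is clear.

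For (a), we may assume that $c$ is primitive and supported on $S$. Let $q=\|c\|_\infty\le T$ be attained at the index $i$. An equation $c^\top g=y$ determines $g_i$. It also imposes a congruence modulo $q$ on the other $m$ coordinates, which a fraction $1/q$ of the residue vectors satisfy. So it has $\mathcal O(T^m/q)$ solutions. Summing over $y$ and $c$ gives

$$\ll T^m(\eta TC^{-m}+1)\sum_{q\le C}q^{m-1}\ll T^{m+1}(\eta+C^m/T),$$

and $C^m/T\to0$. □

## 4 Typical covering radii

Let $A$ be controlled, and put $e:=\prod_S e_S\le K^{\mathcal O(1)}$. For each basis $\sigma$ and each $j\in\tau$, the subgroup $eG_\sigma$ is contained in the subgroup generated by $h_j$.

**Definition 2** For a shape $w$, let $\mu(w)$ be the least $\mu\ge0$ with the following property. For every basis $\sigma$, and every way of indexing the entries of $w$ by $\tau$, each element of $eG_\sigma$ equals $\sum_{j\in\tau}v_jh_j$ for some integers $0\le v_j\le\mu w_j$.

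Using only a coordinate with $w_j=1$, we see that $\mu(w)\le\Delta$. For shapes $w,w'$ and $B\ge1$, the definitions also give

$$w'\le Bw\quad\Longrightarrow\quad\mu(w)\le B\mu(w')\ \text{ and }\ \Phi(w)\le B\Phi(w').\tag{9}$$

We use the flatness theorem (see [10]) in the following form. There is $F=F(d)$ such that, if a convex body in $\mathbb R^k$ with $k\le d$ misses a full-rank lattice $\Gamma$, then some nonzero vector of the dual lattice $\Gamma^*$, viewed as a linear function, varies by at most $F$ on the body.

**Proposition 1** *Let $\lambda\ge1$. Each of the following events has probability at most $K^{\mathcal O(1)}/\lambda$:*

(a) *$A$ is controlled and $\mu(w)>\lambda\Phi(w)$, for a given shape $w$ that may depend on $T$ but not on $A$;*

(b) *$A$ is controlled and $\mu(w)>\lambda\Phi(w)\log T$ for some shape $w$.*

**Proof** Fix $\sigma$ and an indexing of $w$ by $\tau$. Put $s_j:=\Phi(w,T)w_j$ and $J:=\{j:s_j\ge1\}$. Then $J\ne\emptyset$ and $\prod_{j\in J}s_j=T$. Let $L>K$. Call a character $\chi:G_\sigma\to\mathbb R/\mathbb Z$ *bad* if

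$$0<\|\chi(h_j)\|_{\mathbb R/\mathbb Z}\le\frac1{Ls_j}\qquad\text{for all }j\in J.$$

If $h$ is uniform in a finite abelian group, then $\chi(h)$ is uniform in a finite subgroup of $\mathbb R/\mathbb Z$. So $0<\|\chi(h)\|_{\mathbb R/\mathbb Z}\le x$ has probability at most $2x$. There are at most $T$ characters. By Lemma 1(a), the probability that $A$ is controlled and a bad character exists is

$$\ll K^{md}(2/L)^{|J|}.\tag{10}$$

Suppose that $A$ is controlled and no character is bad. Let

$$\Gamma:=\Big\{v\in\mathbb Z^J:\sum_{j\in J}v_jh_j=0\Big\}.$$

Characters of a subgroup extend to the whole group. Hence each $\xi\in\Gamma^*$ satisfies $\xi_j\equiv\chi(h_j)\pmod 1$ for some character $\chi$ and all $j\in J$.

Assume that $|\xi_j|\le1/(Ls_j)$ for all $j\in J$. Since $\chi$ is not bad, some $\xi_j$ is zero. Then $\chi$ vanishes on a subgroup of index at most $K$, so any nonzero entry of $\xi$ would have absolute value at least $1/K>1/L$. Thus $\xi=0$.

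By the flatness theorem, every translate of $\prod_{j\in J}[0,FLs_j]$ meets $\Gamma$. The integer points of this box therefore represent the whole subgroup generated by $(h_j)_{j\in J}$, which contains $eG_\sigma$. If this holds for all bases and indexings, then

$$\mu(w)\le FL\,\Phi(w,T)\le FLK\,\Phi(w).$$

Taking $L=\lambda/(FK)$ in (10) proves (a). If this $L$ is at most $K$, the assertion is trivial.

For (b), round the entries of $w$ below $1/T$ to zero, and round the others down to powers of 2. The resulting shape $w'$ satisfies $\mu(w)\le\mu(w')$. It also satisfies $\Phi(w',T)\le2\Phi(w,T)$, because $\Phi(w,T)\le T$. The event in (10) for $w'$ depends only on $J$ and $w'_J$. As one entry equals 1, there are $\mathcal O((\log T)^{k-1})$ such events with $|J|=k$. Summing (10) with $L=\lambda\log T/(2FK)$ proves (b). □

## 5 From covering radii to proximity

In this section $A$ is controlled, $\sigma$ is dual feasible for $c$, and $w$ is the corresponding shape. We write $\mu=\mu(w)$ and $\Phi=\Phi(w)$.

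**Lemma 4** *We have $\operatorname{prox}(A,c,\sigma)\le K^{\mathcal O(1)}(1+\mu)$.*

**Proof** Let (1) be feasible and let $x^*\ge0$. Choose an optimal solution $z$ for which $R:=\|z_\tau\|_\infty$ is least. Put

$$\delta:=\frac1{4M^2},\qquad\theta:=\frac{\delta}{2d}.$$

By (5), it suffices to prove $R<(e+\mu)/(\theta\delta)$. Suppose instead that

$$e+\mu\le\theta\delta R.\tag{11}$$

For $j\in\tau$, let $y_j\in[0,e)$ be the remainder of $z_j$ modulo $e$. Define

$$\gamma:=r^\top(z_\tau-y),\qquad \ell_j:=\min\{R,\gamma/r_j\},$$

with $\ell_j:=R$ if $r_j=0$. We have $y\le z_\tau$, and (11) gives $\gamma\ge r_{\min}R/2$. Therefore

$$\ell_j\ge z_j-y_j,\qquad \ell_j\ge Rw_j/2.\tag{12}$$

We shall construct a feasible integer point $x$ with

$$x_j\le y_j+\ell_j/d\qquad\text{for all }j\in\tau.\tag{13}$$

Such a point has $r^\top x_\tau\le r^\top y+\gamma=r^\top z_\tau$, so it is optimal. It also has $\|x_\tau\|_\infty<e+R/2\le R$, contradicting the choice of $z$.

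Let $u:=z-x^*$ and $p:=x^*+\theta u$. Then $p_j\ge\theta(x_j^*+z_j)\ge\theta|u_j|$ for every $j$. Since $\|u\|_\infty\ge R$, inequality (5) shows that fewer than $d$ indices satisfy $|u_j|<R/M$. Choose a set $\rho$ of size $d$ containing all of them. Then

$$p_j\ge\theta R/M\qquad\text{for }j\notin\rho.\tag{14}$$

Call $j\in\tau$ *thin* if $\ell_j\le\delta R$. For thin $j$, (11) and (12) give $u_j=z_j\le2\delta R<R/M$. So $j\in\rho$ and $0\le p_j\le2\theta\delta R$.

Define $q\in\mathbb Z^\rho_{\ge0}$ as follows. If $j$ is thin, put $q_j:=y_j$. Otherwise let $q_j$ be the least integer with $q_j\ge p_j$ and $q_j\equiv z_j\pmod e$. Choose a bijection $\pi:\rho\to\tau$ that fixes the thin indices.

Since $z_\rho-q\in e\mathbb Z^\rho$, we can apply Definition 2 to the basis $[n]\setminus\rho$ and the class of $A_\rho(z_\rho-q)$. We obtain $x\in\mathbb Z^n$ with $Ax=b$ and

$$q_j\le x_j\le q_j+\mu w_{\pi(j)}\qquad\text{for }j\in\rho.$$

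By (11), $|x_j-p_j|\le2\theta\delta R$ for every $j\in\rho$. Now (5) gives

$$\|x-p\|_\infty\le 2M\theta\delta R=\frac{\theta R}{2M}.$$

Together with (14) and $x_\rho\ge q\ge0$, this shows that $x$ is feasible.

It remains to check (13). If $j$ is thin, then

$$x_j\le y_j+\mu w_j\le y_j+\frac{Rw_j}{2d}\le y_j+\frac{\ell_j}d.$$

If $j\in\tau$ is not thin, then $x_j\le p_j+\theta R\le2\theta R=\delta R/d<\ell_j/d$. □

For the lower bound, let $N:=|G_\sigma|$, so that $N\ge\Delta/K\ge2$. Call $b\in\mathbb Z^m$ *deep* if every entry of $A_\sigma^{-1}b$ is at least $d\Delta$. Every class of $G_\sigma$ contains deep vectors.

The entries of $A_\sigma^{-1}A_\tau$ are at most $\Delta/N$ in absolute value. So if $b$ is deep, every integer vector $x_\tau\in[0,N)^\tau$ representing the class of $b$ extends to a feasible solution. The $h_j$ generate $G_\sigma$, and reducing a nonnegative vector modulo $N$ does not increase $r^\top x_\tau$. It follows that (1) is feasible for deep $b$, and that its optimal solutions minimize $r^\top x_\tau$ over all nonnegative representatives of the class of $b$. This is Gomory's observation [8].

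**Lemma 5** *We have*

$$\operatorname{prox}(A,c,\sigma)\ge\tfrac12(\Delta/K)^{1/d}\qquad\text{and}\qquad \operatorname{prox}(A,c,\sigma)\ge\frac{\Phi}{K^{\mathcal O(1)}(1+\mu/\Phi)^{d-1}}.$$

**Proof** Put $D:=\operatorname{prox}(A,c,\sigma)$. In each class choose a deep $b$ and an optimal solution $z$ nearest to $x^*$. The resulting $N$ vectors $z_\tau$ are distinct and lie in $[0,D]^\tau$. Thus $D\ge1$ and $N\le(2D)^d$, which is the first bound.

For the second we may assume $D\le\Phi$. Let $y$ be the remainder of $z_\tau$ modulo $e$. By Definition 2, there is an integer vector $0\le v\le\mu w$ representing the same class as $z_\tau-y$. Optimality gives

$$r^\top(z_\tau-y)\le r^\top v\le d\mu r_{\min}.$$

So $z_j\le e+d\mu w_j$ if $r_j>0$. If $r_j=0$, then $z_j\le D\le\Phi w_j$.

Choose $i$ with $w_i=1$, and use $z_i\le D$ for this coordinate. Counting the possible vectors $z_\tau$ gives

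$$\frac\Delta K\le N\le2D\prod_{j\ne i}\big(1+e+(d\mu+\Phi)w_j\big)\le 2D\Big(2+e+\frac{d\mu}{\Phi}\Big)^{d-1}\frac\Delta\Phi.\qquad\square$$

Combining both lemmas with (9), we obtain the following.

**Corollary 2** *Suppose that $B\ge1$ and that a shape $w^0$ satisfies $w^0/B\le w\le Bw^0$ and $\mu(w^0)\le B\Phi(w^0)$. Then $\operatorname{prox}(A,c,\sigma)$ and $\Phi(w^0)$ agree within a factor $(BK)^{\mathcal O(1)}$.*

## 6 Proof of the main results

By Lemma 2 we may assume that $A$ is controlled. Fix $\lambda=K^{\mathcal O(1)}$ so large that the probabilities in Proposition 1 are at most $1/K$.

**Proof of Theorem 4** Outside a negligible event, $\mu(w)\le\lambda\Phi(w)\log T$ for every shape, by Proposition 1(b). Apply Lemmas 4 and 5. □

**Proof of Theorem 3** By Lemma 3(b), (6) and (7), we may assume that the following holds at every basis. If $\sigma\cup\{j\}$ meets the support of $c$, then $|r_j|$ is within a factor $K^{\mathcal O(1)}$ of 1. Otherwise $r_j=0$.

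Let $\sigma$ be dual feasible. If no reduced cost vanishes, its shape is within a factor $K^{\mathcal O(1)}$ of $(1,\dots,1)$, for which $\Phi=\Delta^{1/d}$.

If some reduced cost vanishes, then $c_\sigma=0$ and $r=-c_\tau$. This forces $c\le0$ and $s<d$. The shape then has $d-s$ ones and $s$ zeros, and $\Phi=\Delta^{1/(d-s)}$. Conversely, if $c\le0$ and $s<d$, then every basis disjoint from the support of $c$ is of this second kind, and such bases exist.

Apply Proposition 1(a) and Corollary 2 to these two shapes. □

**Proof of Theorem 2** Lemma 4 and $\mu(w)\le\Delta$ give $\operatorname{prox}_C(A)\le K^{\mathcal O(1)}\Delta$. The expression (3) equals $\Delta$ for $C\ge T^{1/(m+1)}$, and $\operatorname{prox}_C$ is nondecreasing in $C$. We may therefore assume $C\le T^{1/(m+1)}$, together with the conclusion of Lemma 3(a).

*Upper bound.* Let $c\in\mathbb Z^n$ be generic with $\|c\|_\infty\le C$. By (6) and (7), at a dual feasible basis we have

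$$\eta C^{-m}\le r_j\le(mK+1)C.$$

All entries of the shape are thus at least $\omega:=\eta C^{-m-1}/(mK+1)$.

Rounding down to powers of 2 and permuting gives a shape $w'$ with $w'_1=1$ and all $w'_j\ge\omega/2$. For such shapes put

$$H(w'):=\prod_{j=2}^d(2w'_j/\omega)^{1/d}.$$

The sum of $1/H(w')$ over all of them is a product of geometric series, and is $\mathcal O(1)$. Apply Proposition 1(a) to each $w'$, with $\lambda H(w')$ in place of $\lambda$. Outside a negligible event we obtain, for all of them at once,

$$\mu(w')\le\lambda H(w')\Phi(w')\le2\lambda\,\Delta^{1/d}\omega^{-(1-1/d)}.$$

The last step uses the term $k=d$ in (4). Now (9) and Lemma 4 give the upper bound.

*Lower bound.* Put $C':=C/(2^{n+3}mK)$.

If $C'<1$, then (3) is at most $K^{\mathcal O(1)}\Delta^{1/d}$. The vector $c=(-1,\dots,-1)$ is generic by Lemma 3(a). It has a dual feasible basis, because its relaxation is bounded. The first bound of Lemma 5 then suffices.

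Now let $C'\ge1$. Fix a basis $\sigma$ and an index $i\in\tau$, and put $S:=\sigma\cup\{i\}$. As $a$ ranges over $\{0,\dots,\lfloor C'\rfloor\}^S$, the numbers $a^\top g^S$ lie in an interval of length $(m+1)C'T$. By the pigeonhole principle, there is a nonzero $c_S\in\mathbb Z^S$ with

$$\|c_S\|_\infty\le C',\qquad|c_S^\top g^S|\ll T(C')^{-m}.$$

Lemma 3(a) bounds the same product from below by $\eta TC^{-m}$. Also $T/K^3\le|g_i^S|\le T$. After choosing the sign of $c_S$, the reduced cost $r_i$ is therefore positive and within a factor $K^{\mathcal O(1)}$ of $C^{-m}$.

Choose the remaining $d-1$ entries of $c$ among the integers in $[-C,-C/2]$. Every circuit other than $\pm g^S$ has a nonzero entry outside $S$, so it is orthogonal to $c$ for at most a fraction $1/\lfloor C/2\rfloor$ of these choices. There are at most $2^n$ pairs of circuits, and $C\ge2^{n+3}$. Hence some choice is generic.

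For $j\in\tau\setminus\{i\}$ we have $|r_j+c_j|\le mKC'\le C/4$, so $C/4\le r_j\le2C$. Thus $\sigma$ is dual feasible, and its shape is within a factor $K^{\mathcal O(1)}$ of

$$w^0:=(1,C^{-m-1},\dots,C^{-m-1}).$$

This shape does not depend on $A$, and (4) shows that $\Phi(w^0)$ equals (3). Proposition 1(a) and Corollary 2 finish the proof. □

**Proof of Theorem 1** We have $T/K^3\le\Delta/K^2\le\kappa(A)\le\Delta$, so it suffices to prove the first assertion.

*Lower bound.* Let $g$ be a longest circuit, and write its support as $\sigma\cup\{i\}$. Set $c_\sigma=0$, $c_i=-1$, and $c_j=-|g_i|$ for the other $j\in\tau$. Take a deep $b$ in the class $(|g_i|-1)h_i$.

The element $h_i$ has order $|g_i|$, and using any other nonbasic column costs at least $|g_i|$. So the unique optimal solution has $z_i=|g_i|-1$ and vanishes on $\tau\setminus\{i\}$. By (6),

$$\|z-x^*\|_2=(1-1/|g_i|)\|g\|_2\ge\kappa(A)-K.$$

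*Upper bound.* Put

$$U:=\frac{T}{nMK^3},\qquad\beta:=(8nM^2K^3\lambda)^2,\qquad w:=(1,\beta/T,0,\dots,0).$$

By (4), $\Phi(w)\le T/\sqrt\beta$. By Proposition 1(a), we may assume $\mu(w)\le U/(8M)$. As $T$ is large, also $e\le U/(8M)$.

Take any $b$ and $c$, an optimal vertex $x^*$, and a nearest optimal solution $z$. Put $u:=z-x^*$. We may assume $\|u\|_2\ge\kappa(A)$.

As in [6], no nonzero $v\in\ker A\cap\mathbb Z^n$ lies coordinatewise between $0$ and $u$. Indeed, $x^*+v$ would be feasible for the relaxation, giving $c^\top v\le0$. Then $z-v$ would be a nearer optimal solution.

Let $\rho$ index $d$ smallest coordinates of $u$ in absolute value. Let $i$ and $i'$ index the largest and the second largest of these. By (5), $|u_j|\ge U$ for $j=i$ and for all $j\notin\rho$.

Round $u_\rho/2$ towards zero to a vector $q\in e\mathbb Z^\rho$. Definition 2 gives $v\in\ker A\cap\mathbb Z^n$ such that $v_\rho-q$ is supported on $\{i,i'\}$ and

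$$0\le v_i-q_i\le\mu(w),\qquad 0\le v_{i'}-q_{i'}\le\mu(w)\beta/T\le\beta.$$

By (5), $\|v-u/2\|_\infty\le M(e+\mu(w))\le U/4$. Hence $v\ne0$, and $v_j$ lies between $0$ and $u_j$ for every $j\ne i'$. This must fail at $i'$, so $|u_{i'}|<2(e+\beta)$.

Let $g$ be the circuit that vanishes on $\rho\setminus\{i\}$, signed so that $s:=u_i/g_i>0$. By (5),

$$\|u-sg\|_\infty\le B:=2M(e+\beta).$$

Since $g$ does not lie between $0$ and $u$, some $j$ in its support satisfies $(s-1)|g_j|<B$. By (6), $s\|g\|_2\le\|g\|_2+KB$. Therefore

$$\|u\|_2\le\kappa(A)+(K+n)B\le\kappa(A)+K^{\mathcal O(1)}.\qquad\square$$

**Proof of Corollary 1** By Theorem 1 and (6), we may replace $\operatorname{prox}(A)/\Delta$ by $\max_S\Delta(A_S)/(e_S\Delta)$.

The ratio $\Delta(A_S)/\Delta$ is a continuous function of $\ker A$, and $\gcd(e_S,q)$ depends only on the row module modulo $q$. By Theorem 5(b), these quantities converge jointly in distribution to $\Delta(X_S)/\Delta(X)$ and $\gcd(E_S,q)$. Since this holds for every $q$, Lemma 2 gives $\mathbf P(E_S>K)\ll K^{-\alpha}$. In particular, $E_S$ is almost surely finite. Taking $q=K!$ and letting the integer $K$ tend to infinity proves the convergence and the positivity of the limit.

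The events $v_p(S)>0$ are independent, each has probability less than 1, and almost surely only finitely many occur. By the second Borel–Cantelli lemma their probabilities are summable, so $\mathbf P(E_S=1)>0$. Independently, $\Delta(X_S)/\Delta(X)>1-\varepsilon$ with positive probability, since this holds when the columns outside $S$ are small enough. □
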